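\documentclass[11pt,reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{ATheorem}{Theorem A.1}
\newcommand{\mean}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,{\rm d}}
\DeclareMathOperator{\dfc}{def}

\title[Non-anticipating dependence]{Queues and risk processes with non-anticipating dependence: exact heavy-traffic exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A dispatcher sees the service requirement of each job and then chooses the next inter-arrival time. It may use the whole past but not the future, and the arrivals must remain a renewal process with a prescribed law. We ask how small the waiting time can be made. Suppose that the inter-arrival and service laws have mean one, have finite moments of all orders, and first differ in their $r^{th}$ moment. Put $\gamma=(r-2)2^{r-1}+1$. As the load $\rho$ increases to one, the smallest $L^p$ norm of the steady-state waiting time is $(1-\rho)^{o(1)}$ for $1\le p\le r-2$, and $(1-\rho)^{-1/\gamma+o(1)}$ for $p\ge r-1$. This covers every integer moment. At load one, the best order in probability of the longest of the first $n$ waits is $n^{1/(2\gamma)+o(1)}$. This is also the optimal rate of non-anticipating strong approximation of one random walk by the other. We give a consequence for ruin at zero safety loading.
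\end{abstract}

\maketitle

\section{Introduction}

This paper concerns a single server queue in which each inter-arrival time may depend on all earlier service requirements. Badila, Boxma and Resing \cite{BBR} motivate such dependence by a dispatcher who pauses longer after a big job than after a small one. They solve the model in which a service requirement $B$ and the next inter-arrival time $A$ form i.i.d.\ bivariate matrix-exponential pairs, and they show for mixed Erlang pairs that positive correlation helps. We take up the optimization problem behind their example. The law of the arrival process and the law of the service process are both fixed, and the dispatcher cannot see future jobs. How much congestion can dependence alone remove?

For i.i.d.\ pairs the answer is known. Stronger positive dependence lowers the waiting time in increasing convex order (M\"uller \cite{Muller}), so the comonotone pair is best. Scale $A$ and $B$ to have mean one. The mean wait is then asymptotic to $\mathrm{Var}(B-A)/(2(1-\rho))$ as the load $\rho$ tends to one (\cite{Asmussen}, Section X.7). Unless the two laws coincide, only the constant can be improved. Dependence extending over several customers has been studied for given models, exactly by Adan and Kulkarni \cite{AK} and in heavy traffic by Fendick, Saksena and Whitt \cite{FSW}. In risk theory, Albrecher and Teugels \cite{AT} treat i.i.d.\ pairs with a general copula.

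At the other extreme is a dispatcher who knows all future jobs. If the variances agree and exponential moments exist, the theorem of Koml\'os, Major and Tusn\'ady \cite{KMT} keeps $n$ partial sums of the two sequences within $O(\log n)$ of each other. That construction starts from the sum of all $n$ terms, so it cannot be run online. The earlier block quantile method of Cs\"org\H{o} and R\'ev\'esz \cite{CR}, which gains accuracy when more moments agree, can be run online if the output is delayed by one block. For smooth laws that first differ in the $r^{th}$ moment, balancing its errors suggests the rate $n^{1/(2r-2)}$. The couplings we allow are the causal couplings of \cite{Lassalle,BBLZ}. Optimal stationary couplings without a causality constraint are studied in \cite{RS}. We know of no earlier sharp exponent for the problems below in the case of equal variances.

Our \emph{main contributions} are as follows. Throughout, the two laws have equal means and finite moments of all orders, and they first differ in the $r^{th}$ moment.
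(i) We find the optimal heavy-traffic exponent of every integer moment of the waiting time. For $r=3$, the mean can be made smaller than any power of $1/(1-\rho)$, whereas the smallest root mean square is $(1-\rho)^{-1/5+o(1)}$.
(ii) We find the optimal exponent, in probability, of the longest of $n$ waits at load one, and of online strong approximation. It is $1/10$ for $r=3$ and $1/34$ for $r=4$.
(iii) For a risk process with zero safety loading, in which claims may depend on the preceding inter-claim times, we show that capital $n^{o(1)}$ can suffice for $n$ claims exactly when the variances agree.

The exponents have a common source. Consider an observer who sees only the arrivals, and that observer's conditional moments of the waiting time. The mismatch in the $r^{th}$ moments forces the $(r-1)^{th}$ conditional moment to fluctuate like a random walk. It can only be held in check by making the $(r-2)^{th}$ fluctuate, and so on down to the conditional mean, which is held in check by the spare capacity $1-\rho$. On the natural scale, each step down squares the size of the fluctuation.

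Section \ref{S2} describes the model and states the two theorems. Section \ref{S3} turns the argument above into lower bounds. Section \ref{S4} constructs dispatching rules, and Section \ref{S5} applies them in steady state. Section \ref{S6} treats the risk model and Section \ref{S7} gives examples.

\section{Model description and main results}\label{S2}

Let $A$ and $B$ be non-negative random variables with mean one and finite moments of all orders. We assume that their moments are not all equal, and put
\[
r=\min\{j:\mean A^j\ne \mean B^j\}\ge2,\qquad \gamma=(r-2)2^{r-1}+1 .
\]
No density is required. Customer $k$ has service requirement $B_k$, and $A_k$ is the time until the next arrival.

\begin{Definition}
A sequence $(A_k,B_k)$, indexed by $\mathbb Z$ or by $\{1,\dots,n\}$, is a \emph{non-anticipating coupling} if the $A_k$ are i.i.d.\ copies of $A$, and each $B_k$ is a copy of $B$ that is independent of $(A_i,B_i)_{i<k}$.
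\end{Definition}

Thus $A_k$ may depend on $B_k$, on the past, and on extra randomness. The i.i.d.\ pairs of \cite{BBR} are a special case. The server works at speed $1/\rho$, so that
\begin{equation}\label{lindley}
W_{k+1}=(W_k+\rho B_k-A_k)^+ .
\end{equation}
For a stationary coupling, the steady-state waiting time is $W=\sup_{k\ge0}\sum_{i=1}^k(\rho B_{-i}-A_{-i})$. Let $w_p(\rho)$ be the infimum of $\|W\|_p=(\mean W^p)^{1/p}$ over all stationary non-anticipating couplings.

\begin{Theorem}\label{T1}
We have
\[
\lim_{\rho\uparrow1}\frac{\log w_p(\rho)}{\log(1/(1-\rho))}=
\begin{cases}0,&1\le p\le r-2,\\ 1/\gamma,& r-1\le p<\infty.\end{cases}
\]
\end{Theorem}

Write $X=B-1$ and $Y=A-1$, and define $X_k$, $Y_k$ likewise. Put
\[
D_k=\sum_{i=1}^k(X_i-Y_i),\qquad D_n^*=\max_{0\le k\le n}|D_k| .
\]

\begin{Theorem}\label{T2}
Let $\rho=1$, $W_1=0$ and $\eta>0$. Here $A$ and $B$ may also take negative values.
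\begin{itemize}
\item[a)] There are non-anticipating couplings of length $n$ with $\prob(D_n^*\le n^{1/(2\gamma)+\eta})\to1$ as $n\to\infty$.
\item[b)] Uniformly over all such couplings, $\prob(\max_{k\le n}W_k\le n^{1/(2\gamma)-\eta})\to0$.
\end{itemize}
\end{Theorem}

Since $\max_{k\le n}W_k\le 2D_n^*$, the exponent $1/(2\gamma)$ is optimal for both quantities.

Given a non-anticipating coupling of length $n$, we can place independent copies of it on consecutive blocks of $\mathbb Z$, with an independent uniform offset. The result is a stationary non-anticipating coupling, which we call the \emph{concatenation}.

\section{Lower bounds from conditional moments}\label{S3}

In this section $0<\eps\le 1/2$. We write $x\lesssim y$ if for every $\eta>0$ we have $x\le C_\eta\eps^{-\eta}y$. Constants do not depend on $\eps$, on the level $h$ below, or on the coupling. In the next lemma one should think of $U_{j,k}$ as $W_k^j/j!$.

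\begin{Lemma}\label{chain}
Let $1\le h\le1/\eps$. Let $(A_k,B_k,U_{0,k},\dots,U_{r,k})_{k\in\mathbb Z}$ be stationary, with $U_{j,k}\ge0$. Suppose that the $A_k$ are i.i.d.\ copies of $A$, and that $B_0$ is a copy of $B$ independent of $((A_k)_{k<0},U_{0,0},\dots,U_{r,0})$. Assume that $\mean U_{r,0}<\infty$ and
\[
\mean U_{j,0}\lesssim h^j,\qquad \|U_{j,0}\|_{1+1/r}\le\eps^{-C}\qquad(0\le j<r).
\]
Assume also that the quantities
\[
e_j=\mean\Big|\sum_{i=0}^j\frac{Y_0^iU_{j-i,1}-X_0^iU_{j-i,0}}{i!}\Big|
\]
satisfy $e_0\lesssim\eps^2$ and $e_j\lesssim\eps h^{j-1}$ for $1\le j\le r$. Then
\[
\mean U_{0,0}\lesssim(\eps h^\gamma)^{2^{1-r}}.
\]
\end{Lemma}

\begin{proof}
Let $\mathcal A_k=\sigma(A_i:i<k)$. The variables $m_j=\mean[U_{j,0}|\mathcal A_0]$ and $m_j'=\mean[U_{j,1}|\mathcal A_1]$ have the same law. Put $a_j=\mean[m_j'-m_j|\mathcal A_0]$ and, for $j<r$,
\[
b_{j,i}=\mean[(Y_0^i-\mean Y^i)(m_j'-m_j)|\mathcal A_0],\qquad
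\alpha_j=\mean|a_j|,\qquad \beta_j=\max_{1\le i\le r}\mean|b_{j,i}| .
\]
Since $Y_0$ is $\mathcal A_1$-measurable and independent of $\mathcal A_0$, and by the assumption on $B_0$,
\[
\mean[Y_0^iU_{l,1}|\mathcal A_0]=\mean Y^i\,(m_l+a_l)+b_{l,i},\qquad
\mean[X_0^iU_{l,0}|\mathcal A_0]=\mean X^i\,m_l .
\]
Condition the sum defining $e_j$ on $\mathcal A_0$. For $j<r$ the terms $m_l$ cancel, because $\mean X^i=\mean Y^i$ for $i<r$. Hence
\begin{equation}\label{alpha}
\alpha_j\le e_j+C\sum_{l<j}(\alpha_l+\beta_l)\qquad(0\le j<r).
\end{equation}
For $j=r$ we take the full expectation and use $\mean a_l=0$. This gives
\begin{equation}\label{top}
|\mean X^r-\mean Y^r|\,\mean U_{0,0}\le C\Big(e_r+\sum_{l<r}\beta_l\Big).
\end{equation}

We next show that stationary fluctuations require a restoring drift:
\begin{equation}\label{beta}
\beta_j\lesssim(h^j\alpha_j)^{1/2}+\eps\qquad(0\le j<r).
\end{equation}
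Put $Z=1+m_j$, $Z'=1+m_j'$ and $S=Z+Z'$. Let $Q=\eps^{-C'}$ with $C'$ large, and let $\Phi$ be a convex function on $[1,\infty)$ with $\Phi'(z)=\log\min(z,Q)$. Then
\[
\Phi(Z')-\Phi(Z)\ge\Phi'(Z)(Z'-Z)+\frac{(Z'-Z)^2}{2S}1_{\{S\le Q\}} .
\]
The left-hand side has mean zero, so $\mean[(Z'-Z)^2/S;\,S\le Q]\le2\alpha_j\log Q$. With $H=|Y_0^i-\mean Y^i|$, the Cauchy--Schwarz inequality yields
\[
\mean|b_{j,i}|\le(2\alpha_j\log Q)^{1/2}(\mean H^2S)^{1/2}+\mean[HS;\,S>Q].
\]
The variable $H$ has all moments. By H\"older's inequality with an exponent close to one for $S$, and interpolation between $\|S\|_1$ and $\|S\|_{1+1/r}$, we have $\mean H^2S\lesssim h^j$. The last term is at most $Q^{-1/(2r)}\mean HS^{1+1/(2r)}$, which is $O(\eps)$ if $C'$ is large. This proves (\ref{beta}).

Let $t=\eps h\le1$. Induction on $j$ in (\ref{alpha}) and (\ref{beta}) gives
\[
\alpha_j\lesssim h^{j-2}t^{2^{1-j}},\qquad \beta_j\lesssim h^{j-1}t^{2^{-j}}\qquad(0\le j<r).
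\]
Since $\mean X^r\ne\mean Y^r$, (\ref{top}) now gives $\mean U_{0,0}\lesssim h^{r-2}t^{2^{1-r}}=(\eps h^\gamma)^{2^{1-r}}$.
\end{proof}

Both applications involve the idle time $I_k=(A_k-\rho B_k-W_k)^+$. Put $\Xi=1+|X_0|+|Y_0|$. Since $I_0\le\Xi$, H\"older's inequality shows that
\begin{equation}\label{idle}
\mean I_0\le C\eps\quad\text{implies}\quad \mean[I_0\Xi^{r}]\lesssim\eps .
\end{equation}

\begin{proof}[Proof of the lower bounds in Theorem \ref{T1}]
Let $\eps=1-\rho$. For every coupling, $\mean W\ge\frac12\mean|B_0-A_0|-\eps$. This stays bounded away from zero as $\eps\to0$, because the two laws differ. That settles the case $1\le p\le r-2$.

For the other case it suffices to take $p=r-1$. Let $(W_k)$ be the stationary sequence of waiting times and let $h=\max(1,\|W\|_{r-1})$. We may assume that $h\le1/\eps$. Put $K=\eps^{-3}$ and
\[
\psi_0(x)=1_{\{x<K\}},\qquad \psi_j(x)=\frac{x^j-((x-K)^+)^j}{j!}\quad(j\ge1),\qquad U_{j,k}=\psi_j(W_k).
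\]
Then $\psi_j'=\psi_{j-1}$ almost everywhere and $|\psi_j(x)|\le|x|^j$. Also $\psi_j(x)\le Kx^{j-1}$ for $x\ge0$ and $j\ge1$. The moment assumptions of Lemma \ref{chain} follow, and $e_0\le2\prob(W\ge K)\le2\eps^2$.

Let $1\le j\le r$. By Taylor's formula,
\[
\Big|\psi_j(w+y)-\sum_{i=0}^j\frac{y^i}{i!}\psi_{j-i}(w)\Big|\le|y|^j1_{\{w+|y|\ge K\}} .
\]
For $(w,y)=(W_1,Y_0)$ or $(W_0,X_0)$, the right-hand side has mean at most $C(h/K)^{1/2}\le C\eps$. So
\[
e_j\le C\eps+\mean|\psi_j(W_1+Y_0)-\psi_j(W_0+X_0)| .
\]
By (\ref{lindley}), $W_1+Y_0=W_0+X_0-\eps B_0+I_0$. Subtracting $\eps B_0$ changes $\psi_j$ by at most $\eps B_0(W_0+B_0+1)^{j-1}$. This has mean at most $C\eps h^{j-1}$, since $B_0$ is independent of $W_0$. If $I_0>0$ then $W_1=0$, so adding $I_0$ changes $\psi_j$ by at most $I_0(2\Xi)^{j-1}$. Stationarity gives $\mean I_0=\eps$, and (\ref{idle}) shows that $e_j\lesssim\eps h^{j-1}$.

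As $\mean U_{0,0}\ge1-\eps^2$, Lemma \ref{chain} gives $1\lesssim\eps h^\gamma$, which is the required bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2} b)]
Let $\eps=n^{-1/2}$ and $1\le h\le1/\eps$. Concatenate the given coupling, and reset the waiting time to zero for the first customer of each block. Let $\chi_k$ be the indicator that no wait in the block of $k$, up to and including $W_k$, exceeds $h$. Put $U_{j,k}=\chi_kW_k^j/j!$, which is at most $h^j$.

Call $k$ exceptional if it is last in its block or if $\chi_{k+1}\ne\chi_k$. A block has at most two exceptional indices. The sum defining $e_j$ is at most $C(h+\Xi)^j$ in absolute value. By H\"older's inequality, the event that $0$ is exceptional therefore contributes $\lesssim h^j/n=\eps^2h^j$ to $e_j$. Off this event the sum equals
\[
\chi_0\,[(W_1+Y_0)^j-(W_0+X_0)^j]/j! .
\]
This vanishes for $j=0$, and is at most $I_0(2\Xi)^{j-1}$ in absolute value for $j\ge1$. The total idle time of a block is at most its value of $D_n^*$, so $\mean I_0\le C\eps$ by (\ref{trivial}) in the Appendix. By (\ref{idle}), Lemma \ref{chain} applies, and
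\[
\prob\Big(\max_{k\le n}W_k\le h\Big)\le\mean\chi_0\lesssim(h^\gamma n^{-1/2})^{2^{1-r}} .
\]
We may assume that $\eta<1/(2\gamma)$, and take $h=n^{1/(2\gamma)-\eta}$.
\end{proof}

\section{Construction of the dispatching rules}\label{S4}

We work with $V_k=V_0+D_k$, where $V_0$ is an auxiliary random variable. We first prescribe the conditional law of $V_k$ given the arrivals, and then read off a rule from it. Controlling a conditional law by splitting it is an idea of Aumann and Maschler \cite{AM}; see also \cite{CK}. The use of a wide independent noise to make a signed measure positive resembles \cite{PST}.

\subsection*{From conditional densities to a rule}
A \emph{plan} is a sequence $f=(f_0,\dots,f_n)$ of measurable real functions $f_k(x;y_1,\dots,y_k)$, integrable in $x$. We evaluate them at i.i.d.\ copies $Y_1,Y_2,\dots$ of $Y$, and suppress arguments where possible. The \emph{defect} of the plan is
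\[
\dfc(f)=\sum_{k=1}^n\mean\int\Big|\int f_{k-1}(t-x)\,\prob(X\in{\rm d}x)-\int f_k(t-y;y)\,\prob(Y\in{\rm d}y)\Big|\dd t .
\]
Here $y$ is the last argument of $f_k$, and the expectation is over $Y_1,\dots,Y_{k-1}$. The defect is a seminorm, and it does not increase when all $f_k$ are convolved with one probability density. Moreover,
\begin{equation}\label{stable}
|\dfc(f)-\dfc(\tilde f)|\le2\sum_{k=0}^n\mean\|f_k-\tilde f_k\|_{L^1}.
\end{equation}

\begin{Lemma}\label{realize}
Suppose that $f_k\ge0$ and $\int f_k\dd x\le1$ for all $k$ and all arguments. Then there are a non-anticipating coupling of length $n$, a variable $V_0$ and an event $E$ such that $\prob(E)\ge\int f_0-\dfc(f)$ and
\[
\prob(E,\,V_k\in{\rm d}x\,|\,Y_1,\dots,Y_k)\le f_k(x)\dd x\qquad(0\le k\le n).
\]
\end{Lemma}

\begin{proof}
We construct events $E_0\supset E_1\supset\cdots$ such that $\prob(E_k,V_k\in{\rm d}x|Y_1,\dots,Y_k)=g_k(x)\dd x$ with $g_k\le f_k$. Choose $E_0$ and $V_0$ so that $g_0=f_0$.

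At step $k$, condition on $Y_1,\dots,Y_{k-1}$. Draw $X_k$ independently of everything so far, and put $T=V_{k-1}+X_k$. Define
\[
\varphi(t)=\int g_{k-1}(t-x)\,\prob(X\in{\rm d}x),\qquad
\varphi^*(t)=\int f_k(t-y;y)\,\prob(Y\in{\rm d}y),
\]
so that $\varphi$ is the sub-density of $T$ on $E_{k-1}$. On $E_{k-1}$, let $E_k$ occur with probability $\min(1,\varphi^*(T)/\varphi(T))$. On $E_k$, draw $Y_k$ from the law $f_k(T-y;y)\prob(Y\in{\rm d}y)/\varphi^*(T)$. The joint sub-law of $(V_k,Y_k)$ on $E_k$ is then $g_k(x;y)\dd x\,\prob(Y\in{\rm d}y)$, where
\[
g_k(x;y)=f_k(x;y)\min\Big(1,\frac{\varphi(x+y)}{\varphi^*(x+y)}\Big),
\]
with $0/0=0$. Off $E_k$, draw $Y_k$ from the law proportional to $(1-\int g_k(x;y)\dd x)\prob(Y\in{\rm d}y)$. The total mass of this measure is the conditional probability of $E_k^c$. Hence $Y_k$ has the law of $Y$, whatever the values of $Y_1,\dots,Y_{k-1}$, and the coupling is non-anticipating.

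Finally $\prob(E_{k-1}\setminus E_k)=\mean\int(\varphi-\varphi^*)^+$. Since $g_{k-1}\le f_{k-1}$, this is at most the $k^{th}$ term of the defect. Take $E=E_n$.
\end{proof}

\subsection*{A linear recursion with small defect}
Assume that $r\ge3$. Then $X$ and $Y$ have the same variance, which is positive. Let $M_X(\theta)=\sum_i\mean X^i\theta^i/i!$ and $M_Y(\theta)$ be the formal moment series, and define formal Laurent series by
\[
\Gamma=\frac{M_X-M_Y}{M_Y'}=\sum_{i\ge r-1}c_i\theta^i,\qquad
\Delta=\frac{M_Y}{M_Y'}=\sum_{i\ge-1}d_i\theta^i .
\]
Fix integers $J\le1$ and $N\ge r$, and rates $\lambda_j\in[0,1]$ for $J\le j\le N$. Coefficient indices below range over $J,\dots,N$. Starting from $P_0=1$, we define Laurent polynomials $P_k=1+\sum_jz_{j,k}\theta^j$ by
\begin{equation}\label{rec}
P_{k+1}=P_k-\Lambda_k+Y_{k+1}b_k,\qquad \Lambda_k=\sum_j\lambda_jz_{j,k}\theta^j .
\end{equation}
Here $b_k=\sum_jb_{j,k}\theta^j$ consists of the terms of degrees $J,\dots,N$ of $P_k\Gamma+\Lambda_k\Delta$.

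Put $\partial=-{\rm d}/{\rm d}x$. Negative powers of $\partial$ are only applied to functions that have compactly supported antiderivatives of the required order, and they refer to those antiderivatives. In the rest of this section $L=n^\delta$ for a fixed $\delta>0$, and $n$ is large. Constants may depend on $J$, $N$, $\delta$ and the order of a moment, but not on $n$, the rates or the weights.

\begin{Lemma}\label{linear}
Suppose that weights $\omega_j>0$ satisfy, for $J\le j\le N$,
\begin{equation}\label{cond}
\min(n,1/\lambda_j)^{1/2}\Big(1_{\{j\ge r-1\}}+\sum_{i\le j-r+1}\omega_i+\sum_{i\le j+1}\lambda_i\omega_i\Big)\le\frac{C\omega_j}{L}.
\end{equation}
\begin{itemize}
\item[a)] For each $q\ge2$ and large $n$, we have $\|z_{j,k}\|_q\le C_q\omega_j/L$ for all $j$ and all $k\le n$. In particular, $\prob(|z_{j,k}|>\omega_j)=O(L^{-q})$.
\item[b)] Let $\psi$ be smooth, with $\partial^j\psi$ integrable for $\min(J,0)\le j\le N+1$. For large $n$, the plan $f_k=P_k(\partial)\psi$ satisfies
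\[
\dfc(f)\le Cn\Big[(1+\max_j\omega_j)\|\partial^{N+1}\psi\|_{L^1}+\lambda_J\omega_J\max_j\|\partial^j\psi\|_{L^1}\Big].
\]
\end{itemize}
\end{Lemma}

\begin{proof}
a) From (\ref{rec}),
\begin{align*}
z_{j,k}&=\sum_{l<k}(1-\lambda_j)^{k-1-l}\,Y_{l+1}b_{j,l},\\
b_{j,l}&=c_j1_{\{j\ge r-1\}}+\sum_{i\le j-r+1}c_{j-i}z_{i,l}+\sum_{i\le j+1}d_{j-i}\lambda_iz_{i,l}.
\end{align*}
The first line is a sum of martingale differences. Theorem A.1 gives
\[
\|z_{j,k}\|_q\le C_q\min(n,1/\lambda_j)^{1/2}\max_{l<k}\|b_{j,l}\|_q .
\]
If $\|z_{i,l}\|_q\le\omega_i$ for all $i$ and all $l<k$, then (\ref{cond}) bounds this by $C_q\omega_j/L$. That is at most $\omega_j$ for large $n$, so the claim follows by induction on $k$.

b) In term $k+1$ of the defect, expand every translate of $\partial^j\psi$ by Taylor's formula, keeping derivatives of $\psi$ up to order $N$. The remainders have total $L^1$ norm at most $C(1+\sum_j|z_{j,k}|)\|\partial^{N+1}\psi\|_{L^1}$. The terms kept add up to $G(\partial)\psi$, where $G$ is the part of degree at most $N$ of
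\[
P_kM_X-(P_k-\Lambda_k)M_Y-b_kM_Y'=(P_k\Gamma+\Lambda_k\Delta-b_k)M_Y' .
\]
The bracket on the right is $d_{-1}\lambda_Jz_{J,k}\theta^{J-1}$ plus terms of degree above $N$, and $M_Y'$ starts in degree one. So $G$ has degrees between $J$ and $N$, with coefficients $O(\lambda_J|z_{J,k}|)$. Take expectations and use a).
\end{proof}

\subsection*{Two-sided tracking}
We first apply the recursion to a single Gaussian density.

\begin{Proposition}\label{two}
Let $\eta,\kappa>0$. For large $n$ there are non-anticipating couplings of length $n$ with
\[
\prob(D_n^*>n^{1/(\gamma+1)+\eta})\le n^{-\kappa}.
\]
There are also non-anticipating couplings with $\prob(D_n^*>n^{1/(2\gamma)+\eta})\to0$.
\end{Proposition}

The second assertion is Theorem \ref{T2} a).

\begin{proof}
If $r=2$, both exponents are $1/2$, and any coupling will do by (\ref{trivial}). Let $r\ge3$. Take $J=1$ for the first assertion and $J=0$ for the second. Put $g=2+(r-2)2^{r-J}$, which equals $\gamma+1$ and $2\gamma$ respectively. Set
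\[
u=n^{1/g}L^{2^{r+2}},\qquad \omega_j=u^j/L,\qquad
\ell_j=\begin{cases}(L^2u^{1-r})^2,&j\ge r-1,\\(Lu\,\ell_{j+1})^2,&j<r-1.\end{cases}
\]
Since $u\ge L^3$, the $\ell_j$ are non-decreasing in $j$ and at most one. Solving their recursion gives $\ell_J\le L^{3\cdot2^r}u^{-g}\le1/n$. We take $\lambda_J=0$, and $\lambda_j=\ell_j$ for $j>J$. Then $\min(n,1/\lambda_j)\le1/\ell_j$ for every $j$.

We check (\ref{cond}). The first two terms in its bracket vanish for $j<r-1$. For $j\ge r-1$ they are $O(u^{j-r+1})=O(\ell_j^{1/2}\omega_j/L)$. The third term is $O(u\ell_{j+1}\omega_j)$, and $u\ell_{j+1}\le\ell_j^{1/2}/L$ for every $j$. So (\ref{cond}) holds.

Let $\psi$ be the centered normal density with standard deviation $uL$, and let $f_k=P_k(\partial)\psi$. As $\|\partial^j\psi\|_{L^1}\le C(uL)^{-j}$, Lemma \ref{linear} gives $\dfc(f)\le CnL^{-N}$.

Let $\mathcal G_k$ be the event that $|z_{j,k}|\le\omega_j$ for all $j$. For $|x|\le uL^2$ we have $|\partial^j\psi(x)|\le Cu^{-j}\psi(x)$. On $\mathcal G_k$, therefore, $f_k\ge(1-C/L)\psi\ge0$ on this interval, and the integral of $|f_k|$ outside it is $O(e^{-L^2/4})$. If $J=1$ then $\int f_k=1$. If $J=0$ then $\int f_k=1+z_{0,k}$, which is at most $1+1/L$ on $\mathcal G_k$. Put $c=1-L^{-N}$ in the first case and $c=1-2/L$ in the second. Then
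\[
\tilde f_k(x)=c\,f_k(x)\,1_{\{|x|\le uL^2\}}1_{\mathcal G_k}
\]
satisfies the assumptions of Lemma \ref{realize}.

By Lemma \ref{linear} a), $\|f_k\|_{L^1}$ has bounded second moment and $\prob(\mathcal G_k^c)=O(L^{-2N})$. Hence $\mean\|\tilde f_k-cf_k\|_{L^1}\le CL^{-N}$. By (\ref{stable}), Lemma \ref{realize} provides an event $E$ with $\prob(E)\ge c-CnL^{-N}$. On $E$, almost surely, all $|V_k|\le uL^2$, so that $D_n^*\le2uL^2$. It remains to choose $\delta<\eta/(2^{r+2}+2)$, and then $N>(\kappa+1)/\delta$.
\end{proof}

\subsection*{One-sided tracking}
For the low moments of $W$ we let $V_k$ have a power tail on the right, and run the recursion separately at every dyadic scale.

\begin{Proposition}\label{one}
Let $r\ge3$ and $\eta,\kappa>0$. For large $n$ there are a non-anticipating coupling of length $n$, a variable $V_0$ and an event $E$ with $\prob(E^c)\le n^{-\kappa}$ such that, for $0\le k\le n$ and $x>0$,
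\[
V_k\ge0\ \text{ on }E,\qquad \prob(E,\,V_k>x)\le2(n^\eta/x)^{r-2}.
\]
\end{Proposition}

\begin{proof}
Take $\delta=\eta/6$, a large integer $N$, and $J=-N$. Choose a smooth signed function $\zeta$, supported in $[0,1]$, with $\int\zeta=1$ and $\int x^i\zeta(x)\dd x=0$ for $1\le i\le N$. Put $\zeta_v(x)=\zeta(x/v)/v$ and $\psi_v=\zeta_v-\zeta_{2v}$. The moments of $\psi_v$ of orders $0,\dots,N$ vanish. So for $-N\le j\le N+1$, the function $\partial^j\psi_v$ is supported in $[0,2v]$, has integral zero, and is bounded by $Cv^{-j-1}$.

Let $v_0=L^5$, and let $v_*\in[L^N,2L^N)$ be of the form $2^iv_0$. Sums over $v$ will run over $v_0,2v_0,\dots,v_*/2$. There are $O(\log n)$ terms, and $\zeta_{v_*}+\sum_v\psi_v=\zeta_{v_0}$. For each $v$, let $P_k^{v}$ solve (\ref{rec}) with the rates and weights
\[
\lambda_j=(vL^2)^{-2},\qquad \omega_j=v^{j-r+2}L^{3-|j-r+1|}.
\]
The same $Y_k$ are used at all scales. We have $\omega_{r-1}=vL^3$ and $v/L\le\omega_{j+1}/\omega_j\le vL$. After multiplication by $vL^2$, the three terms in the bracket of (\ref{cond}) are therefore at most
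\[
\omega_j/L,\qquad CvL^2(L/v)^{r-1}\omega_j,\qquad C\omega_j/L .
\]
Since $r\ge3$ and $v\ge L^5$, condition (\ref{cond}) holds uniformly in $v$. By Lemma \ref{linear} b), the plan $P_k^v(\partial)\psi_v$ has defect at most
\[
Cn(\omega_Nv^{-N-1}+\lambda_{-N}\omega_{-N}v^N)\le CnL^{-N}.
\]
The constant plan $\zeta_{v_*}$ has defect at most $Cn\|\partial\zeta_{v_*}\|_{L^1}\le CnL^{-N}$.

Put $s=L^6=n^\eta$, and let $\pi(x)=(r-2)s^{r-2}(s+x)^{1-r}1_{\{x\ge0\}}$. Let $\mu$ be the convolution of the density $\pi$ with a fixed smooth probability density rescaled to $[0,s]$. Then
\[
\int_x^\infty\mu\le(s/x)^{r-2},\qquad \|\partial^N\mu\|_{L^1}\le Cs^{-N}.
\]
Taylor's formula and the vanishing moments of $\zeta$ give $\|\mu-\mu*\zeta_{v_0}\|_{L^1}\le C(v_0/s)^N=CL^{-N}$. Define $Z_k=\sum_v(P_k^v-1)(\partial)\psi_v$ and
\[
f_k=\mu*\Big(\zeta_{v_*}+\sum_vP_k^v(\partial)\psi_v\Big)=\mu*\zeta_{v_0}+\mu*Z_k .
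\]
Then $\dfc(f)\le CnL^{-N}\log n$.

Let $\mathcal G_k$ be the event that, at time $k$ and at every scale, all $|z_{j,k}|\le\omega_j$. The function $Z_k$ vanishes for $x<0$. On $\mathcal G_k$, for $x\ge0$,
\[
|Z_k(x)|\le CL^3\sum_{v\ge\max(v_0,x/2)}v^{1-r}\le CL^{r+2}(s+x)^{1-r}\le\frac CL\,\pi(x).
\]
The last step uses $r+3\le6(r-2)$. Splitting the convolution integral at $x/2$ shows that $\pi*\pi\le2^r\pi$. Hence $|\mu*Z_k|\le(C/L)\mu$ on $\mathcal G_k$. Since $\int Z_k=0$, the plan
\[
\tilde f_k=(\mu+\mu*Z_k)1_{\mathcal G_k}
\]
satisfies $0\le\tilde f_k\le2\mu$ and $\int\tilde f_k\le1$.

By Lemma \ref{linear} a), $\prob(\mathcal G_k^c)=O(L^{-2N})$, and $\|f_k\|_{L^1}$ has root mean square at most $C+C\sum_vL^3v^{2-r}\le C$. Thus $\mean\|\tilde f_k-f_k\|_{L^1}\le CL^{-N}$. By (\ref{stable}), $\dfc(\tilde f)\le n^{-\kappa}$ for large $n$, provided that $N>(\kappa+1)/\delta$. Finally $\tilde f_0=\mu$ has mass one, and $\mu$ vanishes on $(-\infty,0)$. Lemma \ref{realize} gives the result, after a null set is removed from $E$.
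\end{proof}

\section{The steady-state waiting time}\label{S5}

For a coupling of length $n$, put $R_k=\max_{0\le j\le k}(D_k-D_j)$. Let $\eps=1-\rho$.

\begin{Lemma}\label{blocks}
Let $p\ge1$ and $q=3p+4$. Suppose that $\|R_k\|_p\le a$ for all $k\le n$, and that $\|D_n^*\|_q\le b$. Then the concatenation satisfies
\[
\|W\|_p\le C_p\Big(1+a+b\Big(\frac{b}{\eps n}\Big)^{q/p-1}\Big).
\]
\end{Lemma}

\begin{proof}
With $S_k=\sum_{i=1}^k(B_{-i}-A_{-i})$, we have
\[
W\le\sup_{k\ge0}(S_k-\eps k/2)+\eps\sup_{k\ge0}\sum_{i=1}^k(\tfrac12-B_{-i}).
\]
The second supremum belongs to a random walk with negative drift and steps at most $1/2$, so it has an exponential tail.

For the first, let customer $0$ have $\nu$ predecessors in its own block. Number the earlier blocks $1,2,\dots$, going backwards, and put $T_i=\sum_{l=1}^iD_n^{(l)}+R_n^{(i+1)}$. If customer $-k$ lies in block $i+1$, then $k\ge in$ and $S_k\le R_\nu+T_i$. Hence
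\[
\sup_{k\ge0}(S_k-\eps k/2)\le R_\nu+R_n^{(1)}+\sup_{i\ge1}(T_i-i\eps n/2)^+ .
\]
The $D_n^{(l)}$ are i.i.d.\ and centered, so Theorem A.1 gives $\|T_i\|_q\le Cb\sqrt i$ for $i\ge1$. The $p^{th}$ moment of the last supremum is therefore at most
\[
\sum_{i\ge1}\frac{\mean|T_i|^q}{(i\eps n/2)^{q-p}}\le\frac{Cb^q}{(\eps n)^{q-p}}\sum_{i\ge1}i^{p-q/2},
\]
and the series converges.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{T1}]
First let $p\ge1$ be arbitrary. Take $n=\lceil\eps^{-(\gamma+1)/\gamma}\rceil$, and use the first coupling of Proposition \ref{two} with $\kappa=q$. By the Cauchy--Schwarz inequality and (\ref{trivial}), the exceptional event contributes $O(1)$ to $\|D_n^*\|_q$. So Lemma \ref{blocks} applies with $b=Cn^\eta\eps^{-1/\gamma}$ and $a=2b$. Since $\eps n\ge\eps^{-1/\gamma}$, we obtain
\[
w_p(\rho)\le C\eps^{-1/\gamma}n^{\eta q/p}.
\]
As $\eta$ is arbitrary, the exponent is at most $1/\gamma$.

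Now let $r\ge3$. By monotonicity of norms it remains to treat $p=r-2$. Take $n=\lceil\eps^{-4}\rceil$, and use Proposition \ref{one} with $\kappa=p$. On $E$ we have $R_k=V_k-\min_{j\le k}V_j\le V_k$, so
\[
\prob(R_k>x)\le2(n^\eta/x)^p+n^{-p}.
\]
Also $\mean[R_k^p;R_k>n]\le n^{-p}\mean R_k^{2p}\le C$ by (\ref{trivial}). Integrating the tail up to $n$ gives $\mean R_k^p\le Cn^{\eta p}\log n$. We apply Lemma \ref{blocks} with $b=C\sqrt n$. Its last term is bounded, because $\eps n\ge n^{3/4}$ and $q/p-1\ge2$. Thus $w_p(\rho)\le Cn^\eta\log n$, and $\eta$ is arbitrary.
\end{proof}

\section{The insurance risk model}\label{S6}

Let $A_k$ be the time preceding the $k^{th}$ claim and $B_k$ the size of that claim. With premium rate one the safety loading is zero. The probability of ruin within $n$ claims, from initial capital $u$, is
\[
\Psi_n(u)=\prob\Big(\max_{k\le n}D_k>u\Big).
\]
In the risk model of \cite{BBR}, a claim depends on the preceding inter-claim time. Accordingly, we call a coupling \emph{admissible} if it is non-anticipating with the roles of $A$ and $B$ exchanged. The assumptions of Section \ref{S2} on the two laws remain in force.

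\begin{Corollary}
If $\mathrm{Var}\,A=\mathrm{Var}\,B$, then for every $\eta>0$ there are admissible couplings, depending on $n$, with $\Psi_n(n^\eta)\to0$. If the variances differ and $u_n=o(\sqrt n)$, then $\liminf_n\Psi_n(u_n)>0$ for any couplings of the two i.i.d.\ sequences.
\end{Corollary}

\begin{proof}
Apply Proposition \ref{one} with $A$ and $B$ exchanged, $\kappa=1$, and $\eta/2$ in place of $\eta$. On $E$ we have $V_0-D_k\ge0$ for all $k\le n$. Hence
\[
\Psi_n(n^\eta)\le\prob(E^c)+\prob(E,V_0>n^\eta)\le n^{-1}+2n^{-\eta(r-2)/2}.
\]
For the second statement, note that for every $x$,
\[
\Psi_n(u_n)\ge\prob\Big(\sum_{k\le n}X_k>x\sqrt n+u_n\Big)-\prob\Big(\sum_{k\le n}Y_k>x\sqrt n\Big).
\]
By the central limit theorem, the right-hand side has a positive limit for $x=1$ or for $x=-1$.
\end{proof}

\section{Examples}\label{S7}

The first few exponents are as follows.
\begin{center}
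\begin{tabular}{c c c c c}
\hline\hline
$r$&$\gamma$&integer $p$ with exponent $0$&exponent for $p\ge r-1$&longest of $n$ waits\\ \hline
2&1&none&$1$&$n^{1/2+o(1)}$\\
3&5&1&$1/5$&$n^{1/10+o(1)}$\\
4&17&1, 2&$1/17$&$n^{1/34+o(1)}$\\
5&49&1, 2, 3&$1/49$&$n^{1/98+o(1)}$\\
\hline\hline
\end{tabular}
\end{center}

\medskip
\textbf{1.} Matrix-exponential laws have exponential tails, and so are determined by their moments. The theorems therefore apply to any two distinct marginals from the class used in \cite{BBR}, once these are scaled to mean one.

\textbf{2.} Every $r\ge2$ occurs with Poisson arrivals. Let $A$ be exponential, and let $B$ have density $e^{-x}(1+(-1)^rc\,\mathcal L_r(x))$, where $\mathcal L_r$ is the Laguerre polynomial and $c>0$ is small. By orthogonality, the moments first differ at order $r$. For $r\ge3$, i.i.d.\ pairs give a mean wait of order $1/(1-\rho)$. A dispatcher with memory achieves $(1-\rho)^{o(1)}$, and its output is still exactly a Poisson process.

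\textbf{3.} In Theorem \ref{T2} either law may be normal. Consider a centered step with all moments finite and non-zero third moment. Its random walk can be approximated online by a Gaussian walk to within $n^{1/10+o(1)}$ in probability, and no better. For the simple random walk $r=4$, and the rate is $n^{1/34+o(1)}$.

\begin{remark}\rm
Theorem \ref{T1} does not determine the exponent for non-integer $p\in(r-2,r-1)$, and we have not identified the factors hidden in the $o(1)$ terms. The rules depend on the load or the horizon, and the two cases of Theorem \ref{T1} use different rules.
\end{remark}

\section*{Appendix}

The following is Burkholder's inequality \cite{Burkholder}, combined with the inequalities of Doob and Minkowski.

\begin{ATheorem}
If $\xi_1,\dots,\xi_n$ are martingale differences and $q\ge2$, then
\[
\Big\|\max_{k\le n}|\xi_1+\dots+\xi_k|\Big\|_q\le C_q\Big(\sum_{k=1}^n\|\xi_k\|_q^2\Big)^{1/2}.
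\]
\end{ATheorem}

Applying it to $(X_k)$ and $(Y_k)$ separately, we find that under any coupling
\begin{equation}\label{trivial}
\|D_n^*\|_q\le C_q\sqrt n\qquad(q\ge1).
\end{equation}

\end{document}
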